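# Size-Independent Convergence of Tree-Reweighted Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential tree-reweighted message passing (TRW-S) is a standard method for discrete energy minimization. Kolmogorov [4] proved that it has a limit point with weak tree agreement (WTA). The best known rate for this family of methods, due to Voráček and Werner [11], has a constant that is exponential in the size of the problem. We prove a rate that does not depend on the size of the graph. With $K$ labels and trees of bounded size and overlap, the distance to WTA, averaged over $N$ passes, is an $O(K/\log N)$ fraction of the total interaction strength. We show that this is optimal in both $K$ and $N$. The same upper bound holds for monotonic chains of any length if single nodes are included among the chains. For submodular energies, we bound the optimality gap of the last iterate independently of both the graph size and the number of labels. A slower bound of this kind holds for arbitrary monotonic chains.

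**Index Terms**—Energy minimization, message passing, convergence rate, weak tree agreement, Markov random fields, submodularity.

## 1 INTRODUCTION

Labeling problems such as stereo and segmentation lead to the minimization of an energy

$$E(\mathbf x\mid\bar\theta)=\bar\theta_{const}+\sum_{s\in\mathcal V}\bar\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\bar\theta_{st}(x_s,x_t),\tag{1}$$

where each $x_s$ takes one of at most $K$ labels. The graph may have millions of nodes, while an algorithm can afford only a limited number of passes over it. It is therefore natural to ask whether a given accuracy *per edge* can be reached in a number of passes that does not grow with the graph. We study this question for TRW-S.

### 1.1 Tree-Reweighted Message Passing

Wainwright et al. [12] bound the minimum of (1) from below by splitting the energy among trees. Kolmogorov's TRW-S algorithm [4] improves this bound by averaging min-marginals. His main theorems say that the bound never decreases, that it eventually increases unless WTA holds, and that a subsequence of the iterates tends to a WTA vector. They give no rate.

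The strongest later result that we know of is by Voráček and Werner [11]. For max-sum diffusion and a pairwise form of min-marginal averaging, they prove that the iterates converge to a fixed point and that the updates fall below $\varepsilon$ within $O(1/\varepsilon)$ passes. Their potential sorts all affine pieces of the objective and gives them weights $2,4,8,\dots$. The hidden constant is thus at least exponential in the number of nodes.

Our main contribution is to remove the dependence on the number of nodes. Let $W$ be the sum of the ranges of the pairwise terms. For trees of bounded size and overlap, we show that the worst-case number of passes needed to come within $\varepsilon W$ of WTA is

$$2^{\Theta(K/\varepsilon)}$$

for $K\ge9$ and small $\varepsilon$. The upper bound needs no assumption on the energy or on the order of updates.

In the general algorithm, the restriction on tree size cannot be dropped. For *monotonic chains* it can, provided that each node also forms a chain by itself. On a four-connected grid, this only changes the usual weight $1/2$ to $1/3$.

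For submodular energies, $2^{O(1/\varepsilon)}$ passes bring the lower bound within $\varepsilon W$ of the minimum energy, for any number of nodes and labels. For these energies we also prove a size-independent, although much slower, rate for exactly the algorithm recommended in [4].

### 1.2 Other Related Work

Convergence to the set of locally consistent vectors, without a rate, was proved for diffusion by Schlesinger and Antoniuk [9] and for general block-coordinate methods by Werner et al. [15]. Polynomial rates are known for smoothed message passing [7], [8], which uses different updates. Local consistency is known to imply optimality for submodular energies [1], [10], [13]. From that work we take the idea of choosing the largest surviving label.

Our proof picks, from a nested family of label sets, two consecutive members that are nearly equal. This device comes from the rounding of almost satisfiable Horn formulas and width-one constraint problems [2], [6], [16], where a logarithmic loss is also tight [3]. We construct such a family from a run of TRW-S by following the run backward in time. The local description of the chain algorithm in Section 3.4 is essentially that of [5], which also discusses the benefit of keeping part of the cost at a node.

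### 1.3 Outline

Section 2 fixes notation. Section 3 states the results and proves the upper bounds, and Section 4 summarizes them. Section 5 discusses what remains open. The lower bounds are proved in the appendices.

## 2 NOTATION AND BACKGROUND

We mostly use the notation of [4]. The graph has $n$ nodes, and node $s$ has label set $\mathcal X_s$ with $|\mathcal X_s|\le K$. All costs are finite. An *element* $\omega$ is a node or an edge, and $x_\omega$ is the corresponding label or pair of labels. We write $\Phi(\theta)=\min_{\mathbf x}E(\mathbf x\mid\theta)$ and

$$w_{st}=\max\bar\theta_{st}-\min\bar\theta_{st},\qquad W=\sum_{(s,t)\in\mathcal E}w_{st}.$$

Logarithms are to base two.

### 2.1 Convex Combination of Trees

Let $\mathcal T$ be a collection of trees covering all elements, with probabilities $\rho^T>0$, and put $\rho_\omega=\sum_{T\ni\omega}\rho^T$. We use two parameters of this collection:

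- $q$ is an upper bound on the number of elements of a tree.
- $\gamma\in(0,1/2]$ satisfies $\rho^T\ge\gamma\rho_\omega$ whenever $\omega\in T$.

For uniform probabilities, $1/\gamma$ is simply a bound on the number of trees through a node.

The algorithm maintains a vector $\theta=\{\theta^T\}$, where $\theta^T$ is supported on $T$ and $\sum_T\rho^TE(\cdot\mid\theta^T)=E(\cdot\mid\bar\theta)$. The lower bound and its gap are

$$\Phi_\rho(\theta)=\sum_T\rho^T\Phi(\theta^T),\qquad \operatorname{gap}(\theta)=\Phi(\bar\theta)-\Phi_\rho(\theta)\ge0 .$$

The *excess* of a configuration of $T$ is $e^T(\mathbf x)=E(\mathbf x\mid\theta^T)-\Phi(\theta^T)$. The normalized min-marginals are $m^T_\omega(a)=\min\{e^T(\mathbf x):x_\omega=a\}$.

A *nonnegative form* of $\theta$ is a family of functions $\psi^T_\omega\ge0$ with $e^T(\mathbf x)=\sum_{\omega\in T}\psi^T_\omega(x_\omega)$. One always exists: take $m^T_s$ at a root $s$, zero at the other nodes, and $m^T_{st}-m^T_s$ on each edge with parent $s$.

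### 2.2 TRW-S Algorithm

To *average* an element $\omega$, compute $\bar m=\sum_{T\ni\omega}(\rho^T/\rho_\omega)m^T_\omega$ and add $\bar m-m^T_\omega$ to $\theta^T_\omega$ for all $T\ni\omega$. This raises $\Phi(\theta^T)$ by $g=\min\bar m\ge0$ for each of these trees.

A *pass* of the **general algorithm** averages each shared element once, in an order that may change from pass to pass. This is the algorithm of [4, Fig. 1], up to constants and reparameterizations inside a tree, which affect none of our statements. We start from $\theta^T_\omega=\bar\theta_\omega/\rho_\omega$.

In the **chain algorithm** [4, Fig. 3], the nodes are ordered and every tree is a chain that is monotonic in this order. The vector $\theta$ is stored through messages, initially zero:

$$\theta^T_s=\frac1{\rho_s}\Big(\bar\theta_s+\sum_{(u,s)\in\mathcal E}M_{us}\Big),\qquad \theta^T_{st}(j,k)=\frac{\bar\theta_{st}(j,k)-M_{st}(k)-M_{ts}(j)}{\rho_{st}} .$$

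A pass visits the nodes $s$ in order. For each later neighbor $t$, it sets

$$M_{st}(k):=\min_j\{\rho_{st}\theta^T_s(j)-M_{ts}(j)+\bar\theta_{st}(j,k)\}+const.\tag{2}$$

The order is then reversed. We count the first pass as initialization and number it $0$. The later passes are passes of the general algorithm [4, Section 3.4].

In both algorithms, $\theta^0$ is the vector after initialization and $\theta^i$ is the vector after pass $i$. We put $\Phi^i=\Phi_\rho(\theta^i)$ and $\Delta_i=\Phi^i-\Phi^{i-1}\ge0$.

We have $\Phi^0\ge\bar\theta_{const}+\sum_\omega\min\bar\theta_\omega$. This is immediate for the general algorithm and is checked in Section 3.4 for chains. Comparing with a labeling that minimizes every unary term gives

$$\sum_{i\ge1}\Delta_i\le\operatorname{gap}(\theta^0)\le W.\tag{3}$$

### 2.3 Mixed Differences

The *mixed differences* of a pairwise term $f$ are the numbers $f(j,k')+f(j',k)-f(j,k)-f(j',k')$. They are determined by the energy function, so reparameterizations preserve them.

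Initially, $\theta^T_{st}$ has the mixed differences of $\bar\theta_{st}/\rho_{st}$. This remains true throughout the run. Indeed, $m^T_{st}-\theta^T_{st}$ is a sum of unary functions, so an edge averaging adds a term whose mixed differences vanish.

For each orientation $(s,t)$ of an edge, define a pseudometric on $\mathcal X_t$:

$$d_{st}(k,k')=\max_{j,j'}\{\bar\theta_{st}(j,k')+\bar\theta_{st}(j',k)-\bar\theta_{st}(j,k)-\bar\theta_{st}(j',k')\}\le2w_{st}.$$

Every pairwise term $\psi=\psi^T_{st}$ of a nonnegative form then satisfies

$$\psi(j,k')\le\psi(j,k)+\psi(j',k')+d_{st}(k,k')/\rho_{st}.\tag{4}$$

The energy is *submodular* if the label sets are linearly ordered and the mixed differences of each $\bar\theta_{st}$ are nonpositive whenever $j'\le j$ and $k\le k'$. For such labels, the last term of (4) can be omitted.

For a submodular energy, the maximum defining $d_{st}$ is attained at the two extreme labels of $s$. Hence $d_{st}(k,k'')=d_{st}(k,k')+d_{st}(k',k'')$ for $k\le k'\le k''$. Put $d(\mathbf y,\mathbf x)=\sum d_{st}(y_t,x_t)$, summing over both orientations of all edges. Every coordinatewise monotone sequence of labelings then satisfies

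$$\sum_l d(\mathbf x^l,\mathbf x^{l+1})\le4W.\tag{5}$$

## 3 NEW CONVERGENCE BOUNDS

### 3.1 Distance to Weak Tree Agreement

A vector satisfies WTA if there are nonempty sets $S^T$ of minimizers of $E(\cdot\mid\theta^T)$ such that, for every $\omega$, the projection $\{x_\omega:\mathbf x\in S^T\}$ is the same for all $T\ni\omega$.

**Definition 3.1.** *Let $\|\theta^T\|=\sum_{\omega\in T}\max_a|\theta^T_\omega(a)|$. The distance of $\theta$ to WTA is*

$$\delta(\theta)=\inf_{\tilde\theta}\sum_T\rho^T\|\theta^T-\tilde\theta^T\|,$$

*where $\tilde\theta$ ranges over all WTA vectors on the same trees, whatever energy they represent.*

Thus $\delta$ is a backward error. If $\delta(\theta)<\varepsilon$, then $\theta$ is close to an exact WTA vector of an energy that differs from (1) by less than $\varepsilon$ on every labeling.

The WTA vectors form a finite union of closed polyhedra, so $\delta$ is continuous and vanishes exactly on them. Reparameterizing a tree does not change $\delta$, since the same change can be applied to $\tilde\theta$.

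### 3.2 Analysis of the Algorithm: Main Theorems

We consider two settings, each with its own constant $B$:

- **(G)** The general algorithm with arbitrary trees. Here $B=\gamma^{-7q}$.
- **(C)** The chain algorithm with chains of any length, where every node is also a one-node chain in $\mathcal T$. Here $B=\gamma^{-9}$.

Part 2 of [4, Theorem 3.4] says that a violation of WTA leads to some progress. Our first theorem says how much, and how soon.

**Theorem 3.2.** *In settings (G) and (C), for all $i\ge0$ and $r\ge1$,*

$$\delta(\theta^i)\le\frac{4(K-1)W}{r}+B^r(\Phi^{i+2r}-\Phi^i).\tag{6}$$

*If the energy is submodular, then also*

$$\operatorname{gap}(\theta^i)\le\frac{4W}{r}+B^r(\Phi^{i+2r}-\Phi^i).\tag{7}$$

*If $r>n(K-1)$, the first term on the right can be omitted in both inequalities.*

Our main result replaces the limit point of [4, Theorem 3.6] by a rate.

**Theorem 3.3.** *In settings (G) and (C), for every graph, every energy and every $N\ge B^4$,*

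$$\frac1N\sum_{i=0}^{N-1}\delta(\theta^i)\le\frac{32K\log B}{\log N}\,W .$$

*If the energy is submodular, then $\operatorname{gap}(\theta^N)\le33\,W\log B/\log N$.*

On a fixed graph, the last sentence of Theorem 3.2 gives faster asymptotic rates.

**Corollary 3.4.** *In settings (G) and (C), let $r=n(K-1)+1$. Then $\sum_{i\ge0}\delta(\theta^i)\le2rB^rW$. If the energy is submodular, then $\operatorname{gap}(\theta^{i+2r})\le(1-B^{-r})\operatorname{gap}(\theta^i)$ for all $i$.*

In particular, every limit point satisfies WTA, and for submodular energies the bound converges geometrically.

The next theorem needs neither short chains nor one-node chains.

**Theorem 3.5.** *Run the chain algorithm with arbitrary monotonic chains on a submodular energy. Given an integer $r\ge1$, put $L_1=r$ and $L_{i+1}=\lceil\gamma^{-5L_i}\rceil$. After $rL_{r+1}$ passes, the gap is at most $9W/r$.*

Finally, the bound on $\delta$ in setting (G) has the best possible dependence on $K$ and $N$, and some dependence on $q$ is necessary.

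**Theorem 3.6.** *There is an absolute constant $c>0$ such that the following holds for every $N\ge2$. Both instances have $W>0$ and $\gamma=1/2$, and use the general algorithm with a fixed order.*

1. *For every $K\ge9$, there is an instance with $q\le73$ such that $\delta(\theta^i)\ge cW\min\{1,K/\log N\}$ for all $i\le N$.*
2. *There is an instance with $K=3$ and one large tree such that $\delta(\theta^i)\ge W/26$ for all $i\le N$.*

### 3.3 Analysis of the Algorithm: Proofs

We show that a run with little progress yields nested sets of cheap labels that support one another. These sets are then turned into a consistent collection.

#### 3.3.1 Proof of Theorem 3.2

**Definition 3.7.** *A ladder of height $r$ consists of nonempty sets $A^0_s\subseteq\dots\subseteq A^r_s=A_s\subseteq\mathcal X_s$ and sets $A_{st}\subseteq\mathcal X_s\times\mathcal X_t$ with the following property. For each orientation $(s,t)$ of an edge and each $l<r$, every $j\in A^l_s$ has a partner $k\in A^{l+1}_t$ with $(j,k)\in A_{st}$. The cost of the ladder in a nonnegative form $\psi$ is*

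$$U=\sum_T\rho^T\sum_{\omega\in T}\max_{A_\omega}\psi^T_\omega .$$

**Lemma 3.8.** *Suppose that an iterate $\theta$ has a ladder of height $r$ and cost $U$. Then $\delta(\theta)\le2U+4(K-1)W/r$. If the energy is submodular, then $\operatorname{gap}(\theta)\le2U+4W/r$. If $r>n(K-1)$, both bounds can be replaced by $2U$.*

**Proof.** Put $h^l_{st}=\max_{k\in A^{l+1}_t}\min_{k'\in A^l_t}d_{st}(k,k')$. The set $A^l_t$ grows at most $K-1$ times, so

$$\sum_{l<r}h^l_{st}\le2(K-1)w_{st}.\tag{8}$$

Choose $l<r$ for which the sum $H$ of $h^l_{st}$ over all oriented edges is smallest. Then $H\le4(K-1)W/r$. Put $D_s=A^l_s$.

We now define sets $D_{st}$. For each orientation $(s,t)$ and each $j\in D_s$, take a partner $k\in A^{l+1}_t$ and a label $k'\in D_t$ nearest to $k$. Put the pair $(j,k')$ into $D_{st}$. The label $k'$ has a partner $j'$ of its own, so (4) gives

$$\psi^T_{st}(j,k')\le2\max_{A_{st}}\psi^T_{st}+h^l_{st}/\rho_{st}.$$

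After both orientations are treated, $D_{st}$ has projections exactly $D_s$ and $D_t$.

Obtain $\tilde\theta^T$ by subtracting $\psi^T_\omega(a)$ from $\theta^T_\omega(a)$ for all $\omega\in T$ and $a\in D_\omega$. The distance from $\theta$ to $\tilde\theta$ is at most $2U+H$. The function $E(\cdot\mid\tilde\theta^T)-\Phi(\theta^T)$ is nonnegative and vanishes on

$$S^T=\{\mathbf x:x_\omega\in D_\omega\text{ for all }\omega\in T\}.$$

Since $T$ is a tree, every member of $D_\omega$ extends to a member of $S^T$. Hence $\tilde\theta$ satisfies WTA, which proves the first claim.

Now let the energy be submodular, and put $x^l_s=\max A^l_s$. Choose $l<r$ minimizing $d(\mathbf x^l,\mathbf x^{l+1})$. By (5), this value is at most $4W/r$. Write $\mathbf x=\mathbf x^l$.

On an edge $(s,t)$, let $k\le x^{l+1}_t$ be a partner of $x_s$, and let $j'\le x^{l+1}_s$ be a partner of $x_t$. If $k\le x_t$ and $j'\le x_s$, apply (4) without its last term. If $k>x_t$, apply (4) as stated. If $j'>x_s$, apply it with $s$ and $t$ exchanged. In every case,

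$$\psi^T_{st}(x_s,x_t)\le2\max_{A_{st}}\psi^T_{st}+\frac{d_{st}(x_t,x_t^{l+1})+d_{ts}(x_s,x_s^{l+1})}{\rho_{st}} .$$

Summing gives $E(\mathbf x\mid\bar\theta)-\Phi_\rho(\theta)=\sum_T\rho^Te^T(\mathbf x)\le2U+4W/r$.

If $r>n(K-1)$, some $l$ has $A^l_s=A^{l+1}_s$ for all $s$, and both error terms vanish. $\square$

Theorem 3.2 follows from Lemma 3.8 and the next lemma.

**Lemma 3.9.** *In settings (G) and (C), the vector $\theta^i$ has a ladder of height $r$ whose cost, in some nonnegative form, satisfies $2U\le B^r(\Phi^{i+2r}-\Phi^i)$.*

**Proof in setting (G).** Setting (C) is treated in Section 3.4.1. Renumber the passes so that the vector in question is $\theta^0$, and put $\lambda=\gamma^{-q}$.

*One averaging.* Averaging $\omega$ changes the excess of a tree $T\ni\omega$ to $\tilde e^T$, where

$$\tilde e^T(\mathbf x)+g=e^T(\mathbf x)-m^T_\omega(x_\omega)+\bar m(x_\omega).$$

We have $e^T(\mathbf x)\ge m^T_\omega(x_\omega)$ and $\bar m\ge\gamma m^{T'}_\omega$ for all $T'\ni\omega$. Therefore

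$$\tilde e^T(\mathbf x)+g\ge\gamma e^T(\mathbf x),\qquad \tilde e^T(\mathbf x)+g\ge\gamma m^{T'}_\omega(x_\omega).\tag{9}$$

*One pass.* Let $e^T_i$ be the excess after pass $i$. Let $g^T_i$ be the increase of $\Phi(\theta^T)$ during that pass, so that $\sum_T\rho^Tg^T_i=\Delta_i$. A tree takes part in at most $q$ averagings per pass, so the first inequality of (9) gives

$$e^T_{i-1}\le\lambda(e^T_i+g^T_i).\tag{10}$$

Let $\omega$ belong to distinct trees $T$ and $T'$, and let $\mathbf x'$ be a configuration of $T'$. Just before $\omega$ is averaged in pass $i$, choose a configuration $\mathbf x$ of $T$ of least excess subject to $x_\omega=x'_\omega$. Call it the *reply* to $\mathbf x'$ at $\omega$.

Apply to $T'$ the second inequality of (9) at this averaging, and the first inequality at the later averagings of the pass. It follows that the reply has excess at most $\lambda(e^{T'}_i(\mathbf x')+g^{T'}_i)$ when it is chosen. Going back to the start of the pass, we get

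$$e^T_{i-1}(\mathbf x)\le\lambda^2\big(e^{T'}_i(\mathbf x')+g^{T'}_i+g^T_i\big).\tag{11}$$

*Backward construction.* Let $S^T_{r+1}$ consist of one minimizer of $e^T_{r+1}$. For $i=r+1,\dots,1$, obtain $S^T_{i-1}$ from $S^T_i$ by adding the replies in pass $i$ to all members of the sets $S^{T'}_i$, at all shared elements. Put

$$u^T_i=\max_{S^T_i}e^T_i,\qquad u_i=\sum_T\rho^Tu^T_i.$$

Write $T\sim T'$ if the trees have a common node, allowing $T=T'$. By (10) and (11),

$$u^T_{i-1}\le\lambda^2\sum_{T'\sim T}(u^{T'}_i+g^{T'}_i).$$

For fixed $T'$, we have $\sum_{T\sim T'}\rho^T\le\sum_{s\in T'}\rho_s\le q\rho^{T'}/\gamma\le\lambda\rho^{T'}$. Hence $u_{i-1}\le\lambda^3(u_i+\Delta_i)$. Since $u_{r+1}=0$ and $r+1\le2r$,

$$u_0\le\lambda^{3r+3}(\Phi^{2r}-\Phi^0).$$

*The ladder.* Let $P_\omega(i)$ be the union, over $T\ni\omega$, of the projections of $S^T_i$ to $\omega$. These sets grow as $i$ decreases. For $i\ge1$, the replies ensure that $P_\omega(i)$ lies in the projection of $S^T_{i-1}$ for *every* $T\ni\omega$.

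Put $A^l_s=P_s(r+1-l)$ and $A_{st}=P_{st}(1)$. Let $j\in P_s(i)$ with $i\ge2$, and let $T$ contain $(s,t)$. Some $\mathbf x\in S^T_{i-1}$ has $x_s=j$, and $x_t$ is then a partner of $j$. So these sets form a ladder.

For $\omega\in T$, every $a\in A_\omega$ equals $x_\omega$ for some $\mathbf x\in S^T_0$. Thus $\psi^T_\omega(a)\le u^T_0$ in any nonnegative form, and $U\le qu_0$. Finally, $2q\lambda^{3r+3}\le\lambda^{3r+4}\le\lambda^{7r}=B^r$. $\square$

#### 3.3.2 Proof of Theorem 3.3 and Corollary 3.4

By (3), $\sum_{i\ge0}(\Phi^{i+2r}-\Phi^i)\le2rW$. Averaging (6) therefore gives

$$\frac1N\sum_{i<N}\delta(\theta^i)\le\frac{4(K-1)W}{r}+\frac{2rB^rW}{N}.$$

Take $r=\lfloor\log N/(4\log B)\rfloor$, which is at least $\log N/(8\log B)$. Then $2rB^r\le B^{2r}\le\sqrt N$, so the last term is at most $W/\log N$. This proves the first claim. The second follows in the same way from (7), because the gap never increases.

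For the corollary, use (6) and (7) without their first terms. Sum the former over $i$. In the latter, substitute $\Phi^{i+2r}-\Phi^i=\operatorname{gap}(\theta^i)-\operatorname{gap}(\theta^{i+2r})$. $\square$

### 3.4 Graphs with Monotonic Chains

We first describe a pass $i$ of the chain algorithm in local terms. Write $s\to t$ if $(s,t)$ is an edge and $s$ precedes $t$ in this pass. The total probabilities of the chains that start at $t$ and of those that end at $s$ are

$$\sigma^i_t=\rho_t-\sum_{s:\,s\to t}\rho_{st},\qquad \tau^i_s=\rho_s-\sum_{t:\,s\to t}\rho_{st}.$$

Since the order alternates, $\sigma^i=\tau^{i-1}$.

Using the vector at the end of the pass, define

$$b^i_s=\theta^T_s-\min\theta^T_s,\qquad c^i_{st}(j,k)=\theta^T_{st}(j,k)+b^i_s(j)+const\quad(s\to t).$$

Neither changes after $s$ has been processed. By (2), we can choose the constant so that

$$\min_jc^i_{st}(j,k)=0\quad\text{for every }k.\tag{12}$$

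The terms $c^i_{st}$ on the edges of a chain, together with $b^i$ at its last node, give a nonnegative form of $\theta^i$. Indeed, by (12) they can be made zero simultaneously by labeling the chain backward. Consequently,

$$E(\mathbf x\mid\bar\theta)-\Phi^i=\sum_s\tau^i_sb^i_s(x_s)+\sum_{s\to t}\rho_{st}c^i_{st}(x_s,x_t).\tag{13}$$

For $s\to t$, put $\mu_{st}(k)=\min_j\{b^i_s(j)+c^{i-1}_{st}(j,k)\}\ge0$. Before the pass, $c^{i-1}_{st}=\theta^T_{st}+b^{i-1}_t+const$. So (2) adds $\rho_{st}(\mu_{st}-b^{i-1}_t)+const$ to $M_{st}$. It follows that

$$c^i_{st}(j,k)+\mu_{st}(k)=b^i_s(j)+c^{i-1}_{st}(j,k),\tag{14}$$

$$\sigma^i_tb^{i-1}_t(k)+\sum_{s:\,s\to t}\rho_{st}\mu_{st}(k)=\rho_tb^i_t(k)+G_t\tag{15}$$

for some constants $G_t$. Evaluating (15) at a zero of $b^i_t$ shows that $G_t\ge0$. Substituting (14) and (15) into (13) shows that $\sum_tG_t=\Delta_i$.

This computation also applies to pass $0$ if we put

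$$b^{-1}_s=\frac{\bar\theta_s-\min\bar\theta_s}{\rho_s},\qquad c^{-1}_{st}=\frac{\bar\theta_{st}-\min\bar\theta_{st}}{\rho_{st}}+b^{-1}_t,\qquad \Phi^{-1}=\bar\theta_{const}+\sum_\omega\min\bar\theta_\omega .$$

It gives $\Phi^0\ge\Phi^{-1}$, as used in (3).

#### 3.4.1 Proof of Lemma 3.9 in Setting (C)

The one-node chains ensure that $\sigma^i_s\ge\gamma\rho_s$. Also, $\rho_{st}\ge\gamma\max\{\rho_s,\rho_t\}$, so at most $1/\gamma$ edges enter a node in any pass.

Again let the vector in question be $\theta^0$. Let $P_s(2r)$ consist of one zero of $b^{2r}_s$, and let $P_{st}(2r)$ be empty. For $i=2r,\dots,1$, enlarge the sets $P(i)$ to sets $P(i-1)$ as follows. For each $s\to t$ and each $k\in P_t(i)$, take a label $j$ attaining $\mu_{st}(k)$. Add $j$ to $P_s$ and $(j,k)$ to $P_{st}$. We always have $P_{st}(i)\subseteq P_s(i)\times P_t(i)$.

With empty maxima equal to zero, define

$$u_i=\sum_s\rho_s\max_{P_s(i)}b^i_s+\sum_{(s,t)\in\mathcal E}\rho_{st}\max_{P_{st}(i)}c^i_{st}.$$

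Fix $i$. Put $z_t=\rho_t\max_{P_t(i)}b^i_t+G_t$ and $Z=\sum_tz_t\le u_i+\Delta_i$. By (15), $\rho_{st}\mu_{st}(k)\le z_t$ for all $k\in P_t(i)$.

By (14), an old pair satisfies $\rho_{st}c^{i-1}_{st}\le\rho_{st}c^i_{st}+z_t$. A new pair satisfies $\rho_{st}(b^i_s(j)+c^{i-1}_{st}(j,k))\le z_t$. So the edge part of $u_{i-1}$ is at most $u_i+Z/\gamma$.

For any $j\in P_s(i-1)$, equation (15) at $s$ and the bound on new pairs give

$$\gamma\rho_sb^{i-1}_s(j)\le\rho_sb^i_s(j)+G_s\le z_s+\gamma^{-1}\sum_{t:\,s\to t}z_t .$$

So the node part of $u_{i-1}$ is at most $(\gamma^{-1}+\gamma^{-3})Z$. Altogether,

$$u_{i-1}\le(1+2\gamma^{-1}+\gamma^{-3})(u_i+\Delta_i)\le\gamma^{-4}(u_i+\Delta_i).$$

Since $u_{2r}=0$, we obtain $u_0\le\gamma^{-8r}(\Phi^{2r}-\Phi^0)$.

Two consecutive passes traverse each edge in both directions. Hence the sets $A^l_s=P_s(2r-2l)$ and $A_{st}=P_{st}(0)$ form a ladder. Its cost in the nonnegative form above is at most $u_0$, and $2\gamma^{-8r}\le B^r$. $\square$

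#### 3.4.2 Proof of Theorem 3.5

Without one-node chains, $\sigma^i_t$ may be zero, and (15) no longer controls $b^{i-1}_t$. We instead sum (15) over the whole pass, after restricting the labels to those above a labeling $\mathbf y$. Define

$$R_i(\mathbf y)=\sum_s\tau^i_s\min_{j\ge y_s}b^i_s(j)+\sum_{s\to t}\rho_{st}\min_{j\ge y_s,\ k\le y_t}c^i_{st}(j,k),$$

where the arrows are those of pass $i$.

**Lemma 3.10.** *Let the energy be submodular. Let $i,L\ge1$ be integers, let $\mathbf y$ be a labeling, and put $\eta=\gamma^{-2L}(R_i(\mathbf y)+\Delta_i)+4W/L$. There is a labeling $\mathbf x\ge\mathbf y$ with*

$$R_{i-1}(\mathbf x)\le\eta,\qquad E(\mathbf x\mid\bar\theta)-\Phi^{i-1}\le\eta+d(\mathbf y,\mathbf x).$$

**Proof.** Denote the minima in $R_i(\mathbf y)$ by $\beta_s$ and $\epsilon_{st}$, and put $\hat b_s=b^i_s-\beta_s$.

For $s\to t$ and $k\ge y_t$, there is a label $\pi_{st}(k)\ge y_s$ with $c^i_{st}(\pi_{st}(k),k)\le\epsilon_{st}$. To see this, let $(j_0,k_0)$ attain $\epsilon_{st}$, and use (12) to find $j_1$ with $c^i_{st}(j_1,k)=0$. If $j_1\ge y_s$, take $j_1$. Otherwise $j_1<j_0$ and $k_0\le k$, so submodularity gives $c^i_{st}(j_0,k)\le\epsilon_{st}$, and we take $j_0$.

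By (14) and (15), every $k\ge y_t$ satisfies

$$\sigma^i_tb^{i-1}_t(k)+\sum_{s:\,s\to t}\rho_{st}\big[\hat b_s(\pi_{st}(k))+c^{i-1}_{st}(\pi_{st}(k),k)\big]\le\rho_t\hat b_t(k)+\hat G_t,\tag{16}$$

where $\hat G_t=G_t+\rho_t\beta_t-\sum_{s:\,s\to t}\rho_{st}(\beta_s-\epsilon_{st})$. All terms on the left are nonnegative, and $\sum_t\hat G_t=\Delta_i+R_i(\mathbf y)$.

Choose $x^0_s\ge y_s$ with $\hat b_s(x^0_s)=0$. Let $x^{l+1}_s$ be the largest among $x^l_s$ and the labels $\pi_{st}(x^l_t)$ with $s\to t$. Put

$$Z^l=\sum_t\big(\rho_t\hat b_t(x^l_t)+\hat G_t\big).$$

Since $\rho_s\le\rho_{st}/\gamma$, summing (16) at $k=x^l_t$ gives $Z^{l+1}\le(1+\gamma^{-1})Z^l$. Hence $Z^l\le\gamma^{-2l}(R_i(\mathbf y)+\Delta_i)$.

By (5), some $l<L$ has $d(\mathbf x^l,\mathbf x^{l+1})\le4W/L$. Take $\mathbf x=\mathbf x^l$ and write $j_{st}=\pi_{st}(x_t)$, so that $y_s\le j_{st}\le x^{l+1}_s$. By (16),

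$$\sum_t\tau^{i-1}_tb^{i-1}_t(x_t)+\sum_{s\to t}\rho_{st}c^{i-1}_{st}(j_{st},x_t)\le Z^l.\tag{17}$$

By (12) for pass $i-1$, the function $c^{i-1}_{st}(x_s,\cdot)$ has a zero. So (4), with $s$ and $t$ exchanged, gives

$$\rho_{st}c^{i-1}_{st}(x_s,x_t)\le\rho_{st}c^{i-1}_{st}(j_{st},x_t)+d_{ts}(j_{st},x_s).\tag{18}$$

The last term is at most $d_{ts}(y_s,x_s)+d_{ts}(x_s,x^{l+1}_s)$. Together with (13) and (17), this proves the second claim.

In $R_{i-1}(\mathbf x)$ the arrows are reversed, so the minimum on this edge is over $j\le x_s$ and $k\ge x_t$. If $j_{st}\le x_s$, use the pair $(j_{st},x_t)$. Otherwise use $(x_s,x_t)$, in which case the last term of (18) is at most $d_{ts}(x_s,x^{l+1}_s)$. Now (17) proves the first claim. $\square$

To prove Theorem 3.5, divide the passes into $L_{r+1}$ blocks of $r$ consecutive passes. By (3), some block raises the bound by at most $W/L_{r+1}$. Renumber its passes $1,\dots,r$.

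Let $\mathbf y^r$ be the smallest labeling. Then $R_r(\mathbf y^r)=0$ by (12). For $i=r,\dots,1$, obtain $\mathbf y^{i-1}$ from $\mathbf y^i$ by Lemma 3.10 with $L=L_i$, and let $\eta_i$ be the corresponding value of $\eta$. Since $6L\le\gamma^{-3L}$, downward induction gives

$$\eta_i\le\gamma^{-2L_i}\frac{6W}{L_{i+1}}+\frac{4W}{L_i}\le\frac{5W}{L_i}\le\frac{5W}{r}.$$

By (5), some $i$ has $d(\mathbf y^i,\mathbf y^{i-1})\le4W/r$. Then $E(\mathbf y^{i-1}\mid\bar\theta)-\Phi^{i-1}\le9W/r$. The theorem follows because the gap never increases. $\square$

## 4 SUMMARY OF THE GUARANTEES

The following numbers of passes suffice for accuracy $\varepsilon W$, where $0<\varepsilon\le1$. None depends on the size of the graph.

| Trees | Average distance to WTA, any energy | Last gap, submodular energy |
|---|---|---|
| Arbitrary, with at most $q$ elements | $\gamma^{-O(qK/\varepsilon)}$ | $\gamma^{-O(q/\varepsilon)}$ |
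| Monotonic chains and single nodes | $\gamma^{-O(K/\varepsilon)}$ | $\gamma^{-O(1/\varepsilon)}$ |
| Arbitrary monotonic chains | open | tower of height $O(1/\varepsilon)$ in $1/\gamma$ |

### 4.1 Choice of Chains

The implementation in [4] uses the weights $\rho_{st}/\rho_s=1/n_s$, where $n_s$ is the number of chains through $s$. Replacing them by $1/(n_s+1)$ gives setting (C) with $\gamma=1/(1+\max_sn_s)$. The time per pass and the memory stay the same.

### 4.2 Finely Discretized Labels

The factor $K$ enters only through (8). Suppose that the labels lie in $[0,1]$ and that $\bar\theta_{st}$ is $\ell_{st}$-Lipschitz in each argument. Then $d_{st}(k,k')\le2\ell_{st}|k-k'|$.

If $p$ of the Hausdorff distances between consecutive sets $A^l_t$ are at least $a$, then $[0,1]$ contains $p+1$ points at mutual distance at least $a$. Hence $a\le1/p$, and these distances sum to at most $1+\ln r$.

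The first term of (6) can therefore be replaced by $4(1+\ln r)\sum\ell_{st}/r$. For fixed $B$, the average distance to WTA is then $O(\log\log N/\log N)\sum\ell_{st}$. This holds for every discretization and for arbitrary unary terms.

## 5 DISCUSSION AND CONCLUSIONS

For trees of bounded size and overlap, the worst-case rate at which TRW-S approaches WTA is $\Theta(\min\{1,K/\log N\})$ per unit of interaction strength. The constants are large, and we do not suggest that they predict running times on typical images.

Our bound for general energies concerns the average of $\delta$ over the passes, and hence most iterates, but not necessarily the last one. It does not bound the size of the updates, which is the quantity studied in [11].

We have not obtained a size-independent rate for general energies on long chains without one-node chains. There Theorem 3.3 applies only through setting (G), with $\log B$ proportional to the chain length. Our lower bounds use stars, so chains may also admit faster rates than those proved here.

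## APPENDIX A

### PROOF OF THEOREM 3.6, PART 1

The instance consists of a small oscillator followed by $D=\lceil\log N\rceil$ stages, each of which doubles the amplitude. The oscillator drifts at a constant speed, like an example of Werner for general piecewise-affine functions [14].

**Tables.** A *table* is a list of rows. A row has a cost and is a set of binary variables, namely those it sets to one. Costs matter only up to a constant per table.

The *price* of a variable in a table is the least cost of a row containing it minus the least cost of a row not containing it. To average a variable shared by two tables, we shift the costs of the rows containing it, by opposite amounts in the two tables, so that the prices become equal.

Let $p$ range over $1,\dots,4$. We use the following tables:

- $Q$ has the rows $\{z_2,z_3\}$, $\{z_1,z_3\}$, $\{z_1,z_2\}$.
- $F_0$ has the rows $\{z_1\}$, $\{z_2\}$, $\{z_3,v^0\}$, and four rows $\{z_2,a^0_p\}$.
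- $F_l$, for $1\le l\le D$, has the empty row of cost zero, four *input* rows $\{a^{l-1}_p\}$, and four *output* rows $\{v^{l-1},a^{l-1}_1,\dots,a^{l-1}_4,v^l,a^l_p\}$. In $F_D$, the variables $v^D$ and $a^D_p$ are omitted.

For $1\le l<D$, the operation $\mathrm{up}_l$ averages $v^l$ and then all $a^l_p$. The operation $\mathrm{down}_l$ averages all $a^l_p$. The operation $\mathrm{up}_0$ averages $v^0$, then $z_1$, then all $a^0_p$. The operation $\mathrm{down}_0$ averages $z_2$, then $z_3$, then all $a^0_p$.

A pass has four phases $f=0,1,2,3$. Phase $f$ performs $\mathrm{up}_l$ for $l\equiv f$ and $\mathrm{down}_l$ for $l\equiv f+2 \pmod 4$. The operations of one phase act on disjoint tables.

**A periodic run.** We claim that $Q$ and $F_0$ repeat the following cycle. Its last line equals its first line minus $3$.

| After averaging | Costs in $Q$ | First three costs in $F_0$ | Cost of $\{z_2,a^0_p\}$ |
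|---|---|---|---|
| (start) | $1,0,-4$ | $1,0,4$ | $2$ |
| $v^0$, $z_1$ | $-2,0,-4$ | $-2,0,4$ | $2$ |
| all $a^0_p$ | $-2,0,-4$ | $-2,0,4$ | $1$ |
| $z_2$ | $-2,-3,-4$ | $-2,-3,4$ | $-2$ |
| $z_3$ | $-2,-3,-7$ | $-2,-3,1$ | $-2$ |
| all $a^0_p$ | $-2,-3,-7$ | $-2,-3,1$ | $-1$ |

We also claim that, for $1\le l<D$, the input and output costs of $F_l$ in units of $2^{l-1}$ repeat the cycle

$$(2,4)\xrightarrow{\mathrm{up}_{l-1}}(3,8)\xrightarrow{\mathrm{up}_l}(3,6)\xrightarrow{\mathrm{down}_{l-1}}(2,2)\xrightarrow{\mathrm{down}_l}(2,4).$$

Those of $F_D$ alternate between $(2,4)$ and $(3,8)$. Each table starts in the state that precedes its first operation in the pass.

These claims follow by induction on the operations. When they are averaged, $z_1,z_2,z_3$ have prices $-5,-4,1$ in $Q$ and $1,2,7$ in $F_0$. So each transfers $3$ from $F_0$ to $Q$. For $0\le l<D$, the other prices in units of $2^l$ are as follows.

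- In $\mathrm{up}_l$, the variable $v^l$ has price $4$ in both tables, and nothing is transferred. Each $a^l_p$ has price $4$ in $F_l$ and $2$ in $F_{l+1}$, so one unit moves to $F_{l+1}$.
- In $\mathrm{down}_l$, each $a^l_p$ has price $1$ in $F_l$ and $3$ in $F_{l+1}$, so the unit moves back.

The output rows of $F_{l+1}$ contain all four variables $a^l_p$ and hence move by four units. During $\mathrm{down}_l$, they cost at least $6,5,4,3$ before the four averagings. So the input row does determine the price each time. This verifies both cycles.

**From tables to trees.** Put $\kappa=\lfloor(K-1)/8\rfloor$. For $l,l'\ge1$, place $F_l$ and $F_{l'}$ in one group if $l\equiv l'\pmod4$ and $\lfloor l/(4\kappa)\rfloor=\lfloor l'/(4\kappa)\rfloor$. Tables $Q$ and $F_0$ each form their own group.

Each group becomes a star, and all stars have equal probability. There are $|\mathcal T|\le D/\kappa+6$ of them. The labels of a center are the rows of its group, with the empty rows identified, so there are at most $K$. Its unary term gives their initial costs.

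Each $z_p$ becomes a binary leaf. The variables $v^l$ with the same ordered pair (group of $F_l$, group of $F_{l+1}$) become a single leaf shared by these two stars. Its labels are these variables and $0$. The variables $a^l_p$ are treated in the same way for each $p$. A star has at most $20$ such leaves, and their unary terms are initially zero.

A row contains at most one variable of any leaf, so it prescribes a label for that leaf. The edge from the center costs $0$ if the leaf has the prescribed label, and $M=200\cdot2^D$ otherwise.

Each $a$-leaf must be averaged twice per pass. Join it to a new one-label node by a zero edge that belongs to both stars. Averaging this edge has the same effect as averaging the leaf. We use the leaf for $\mathrm{up}$ and the edge for $\mathrm{down}$.

We now have a fixed order, $q\le73$ and $\gamma=1/2$. With $\bar\theta=\sum_T\rho^T\theta^T$, the initial vector is the one in Section 2.2, and $W\le20M$.

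In the periodic run, the net transfer at any variable during $N$ passes is at most $3\cdot2^D$ in absolute value. Up to a constant, the unary terms of a tree therefore sum to at most $64\cdot2^D$ in absolute value. Thus a configuration that pays $M$ has excess at least $72\cdot2^D$. Every leaf label is prescribed by some row, so such configurations never determine a min-marginal.

At a leaf that merges several variables, label $0$ has min-marginal zero because of the empty row. Each other label has min-marginal equal to its price. Hence TRW-S follows the periodic run for $N$ passes.

**Distance to WTA.** Let $\theta=\theta^i$ with $i\le N$. Suppose that $\tilde\theta$ satisfies WTA with sets $S^T$, and that $\|\theta^T-\tilde\theta^T\|<2^D$ for all $T$. Members of $S^T$ then have excess less than $2^{D+1}$ under $\theta^T$. So they correspond to rows, and none is an output row of $F_D$.

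Some selected row of $F_0$ contains $z_3$. Otherwise, the only selected row of $Q$ would be $\{z_1,z_2\}$. Every selected row of $F_0$ would then contain both $z_1$ and $z_2$, and there is no such row.

Thus a selected row of $F_0$ contains $v^0$. Consistency forces a selected output row in $F_1$, then in $F_2$, and finally in $F_D$. This is a contradiction. Therefore

$$\delta(\theta^i)\ge\frac{2^D}{|\mathcal T|}\ge\frac{W}{4000\,(D/\kappa+6)} .$$

Since $\kappa\ge K/16$ and $D\le2\log N$, the claim follows. $\square$

## APPENDIX B

### PROOF OF THEOREM 3.6, PART 2

Keep only $Q$ and the rows $\{z_1\},\{z_2\},\{z_3\}$ of $F_0$. Realize them as two stars with penalty $M=30N$. During $N$ passes, the unary terms of a star sum to at most $4+9N$ in absolute value, so this penalty is large enough.

Attach binary leaves $y_u,y'_u$, for $u=1,\dots,M$, to the center of $F_0$. The row $\{z_2\}$ prescribes label $1$ for them, and the other rows prescribe $0$. Disagreement costs $2$.

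Put each new leaf in a second tree, consisting of one edge to a private one-label node. This edge has costs $(1,0)$ for $y_u$ and $(0,2)$ for $y'_u$. All trees have equal probability, so $W=13M/|\mathcal T|$.

In each pass, average all $y_u$, then $z_1$, then all $y'_u$, then $z_2$ and $z_3$. By the table in Appendix A, the star gives $y_u$ price $-1$ and $y'_u$ price $2$ at the moments when they are averaged. These equal their prices in the small trees. Nothing is transferred at the new leaves, so the oscillator runs as before.

Let $\tilde\theta$ satisfy WTA, and fix $u$. Suppose that the terms involving $y_u$ or $y'_u$, in all trees together, are changed by less than $1/2$ in norm. The small trees then force $y_u=1$ and $y'_u=0$. Every minimizer of the star gives both leaves their prescribed label, so it has $y_u=y'_u$. This contradicts WTA.

Summing over $u$ gives $\delta(\theta^i)\ge M/(2|\mathcal T|)=W/26$. $\square$
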